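# Optimal Discretization for Dual Bounds in Non-Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly discretized normalized multiparametric disaggregation technique (D-NMDT) relaxes all quadratic terms in $n$ variables with error $2^{-2L-2}$, using $nL$ binary variables. We determine how many binary variables are needed for dual bounds of this accuracy on all box-constrained quadratic programs with a given sparsity graph $G$. Among relaxations with $2^{o(L)}$ constraints, the minimum is $(\kappa(G)+o(1))L$, where $\kappa(G)$ is the value of a linear program defined by the orthonormal representations of $G$. For perfect graphs, $\kappa(G)$ is the vertex cover number, and a variant of D-NMDT is optimal. In general it can be smaller, and it is attained by hashing digits. For dense problems we also give nearly matching bounds on the trade-off between binary variables and constraints. In particular, the smallest linear program that approximates the positive semidefinite cone of fixed order $d\ge8$ within $\varepsilon$ has size $\varepsilon^{-(d-4)/2+o(1)}$.

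## 1 Introduction

We study how many binary variables a mixed-integer programming (MIP) relaxation of non-convex quadratic terms needs in order to deliver tight dual bounds.

Castro's NMDT [11] relaxes a product by expanding one factor into digits. Beach, Burlacu, Bärmann, Hager and Hildebrand [4] expand both factors. Their D-NMDT relaxes all products of $n$ variables with error $2^{-2L-2}$, using $nL$ binaries and $O(n^2L)$ constraints. They judge formulations mainly by the number of binaries and by the dual bound. This raises the question of how few binaries *any* formulation can use for a dual bound of given quality.

If every feasible point must be close to the graph of the quadratic terms, the midpoint argument of [20] forces many integer variables. But the dual bound of a box-constrained quadratic program depends only on the convex hull of that graph, so this argument does not apply. For a single square, the sawtooth epigraph relaxation [3, 5] approximates the hull with $O(L)$ inequalities and no binaries, much like the construction of Ben-Tal and Nemirovski [7]. A lower bound must therefore account for binaries and constraints together.

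Bounds of this kind are known for combinatorial polytopes of growing dimension [12]. For semidefinite constraints, there are lower bounds on approximations as the order grows [8, 14, 23], and exact second-order cone representations fail from order three on [13]. Semidefinite relaxations of sparse box-constrained problems are studied in [17]. These works do not determine the cost of increasing accuracy on a fixed set of terms.

**Contribution.** We show that $(\kappa(G)+o(1))L$ binaries are necessary and sufficient in relaxations of size $2^{o(L)}$, for every sparsity graph $G$ (Theorem 1). For dense problems $\kappa=n-1$, so exactly one variable can be spared from discretization. For the five-cycle $\kappa=5/2$, although every vertex cover has at least three vertices.

We then ask what it costs to save a further $\lambda L$ binaries on a dense problem. Enumerating their values multiplies the size by $2^{\lambda L}$. For $n\ge7$ and $\lambda\ge4(n-1)/(n-3)$, the optimal size is instead $2^{(\lambda-2+o(1))L}$, and a recursive double discretization attains it (Theorem 2). The case without binaries gives the exact exponent for polyhedral approximations of the semidefinite cone (Corollary 1).

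The lower bounds combine slack factorizations [24] with information theory, as was done for other problems in [9]. The closest argument is that of Ghadiri et al. [16], who bound the communication cost of approximate inner products by passing from low-dimensional discrepancy to information. That passage goes back to [10], and we use the direct-sum embedding of [2]. Here we need sharp leading constants, a version for factorizations, and separate accounting for the binaries. The constructions borrow from evasive sets [22], perfect hashing [15] and Behrend's use of convexity [6].

**Outline.** Section 2 fixes the model, and Section 3 collects the building blocks. Section 4 presents three MIP relaxations. Section 5 proves the lower bounds and the main theorems. Two counting lemmas are proved in the appendix.

## 2 MIP Formulations

Let $G$ be a fixed graph on $\{1,\dots,n\}$ with vertex cover number $\operatorname{vc}(G)$. We relax the set
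$$U_G=\{(x,z): x\in[0,1]^n,\ z_{ij}=x_ix_j\text{ for } i=j \text{ and for } ij\in E(G)\}.$$
Logarithms have base 2, and $|\cdot|$ is the Euclidean norm. Asymptotic statements refer to $L\to\infty$. Unless stated otherwise, constants may depend on $G$ and on parameters fixed before $L$.

**Definition 1.** An *MIP formulation* $P$ is a system of linear equations and $m$ linear inequalities in $(x,z)$, further continuous variables, and $\beta\in\{0,1\}^q$. Its *size* is $m$. It is an *MIP relaxation* if its projection contains $U_G$. It is *$L$-accurate* if, in addition,
$$\inf_{P}\,\langle c,(x,z)\rangle\ \ge\ \min_{U_G}\,\langle c,(x,z)\rangle-2^{-2L-2}\|c\|_1\qquad\text{for all }c.$$

Coefficients are arbitrary reals. Every relaxation with maximum error $2^{-2L-2}$ in each term is $L$-accurate. This includes D-NMDT of depth $L$ [4].

**Definition 2.** For $S\subseteq\{1,\dots,n\}$, let $\operatorname{od}(S)$ be the least $r$ for which there are unit vectors $\mu_i\in\mathbb R^r$, $i\in S$, with $\mu_i\perp\mu_j$ whenever $i\ne j$ are non-adjacent. Set
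$$\kappa(G)=\min\Big\{\sum_{i=1}^n y_i:\ y\ge0,\ \ \sum_{i\in S}y_i\ge|S|-\operatorname{od}(S)\ \text{ for all } S\Big\}.\tag{1}$$

Such vectors are the orthonormal representations of Lovász [19].

**Lemma 1.** *We have $\operatorname{vc}(G)/2\le\kappa(G)\le\operatorname{vc}(G)$. If $G$ is perfect, then $\kappa(G)=\operatorname{vc}(G)$. Moreover, $\kappa(C_5)=5/2$.*

*Proof.* If $C$ is a vertex cover, then $S\setminus C$ is independent, so $\operatorname{od}(S)\ge|S\setminus C|$. Thus the indicator vector of $C$ is feasible in (1).

Cliques have $\operatorname{od}=1$. Hence $\{i:y_i\ge1/2\}$ is a vertex cover for every feasible $y$. A perfect graph can be partitioned into $n-\operatorname{vc}(G)$ cliques [18], and adding their constraints gives $\kappa(G)\ge\operatorname{vc}(G)$.

For $C_5$, the edge constraints give $\kappa\ge5/2$. The vector $y\equiv1/2$ is feasible, because proper subsets induce bipartite graphs and the full vertex set has $\operatorname{od}\ge\vartheta(C_5)=\sqrt5>2$ by [19]. ∎

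## 3 Core Relaxations

### 3.1 Standard Formulations

We use four known facts.

- McCormick envelopes model the product of a binary and a bounded variable exactly.
- The sawtooth epigraph relaxation $Q^L$ has size $O(L)$ and no binaries. It contains the epigraph of $x^2$ over $[0,1]$, and its points satisfy $z\ge x^2-2^{-2L-4}$ [3].
- The convex hull of polytopes with formulations of sizes $m_i$ has one of size $\sum_i(m_i+1)$ [1].
- The least-norm solution of a linear system is a continuous, piecewise affine function of the right-hand side, wherever the system is feasible.

### 3.2 Conditional Systems

For $p\in\mathbb R^n$, let $Z(p)=(1,p)(1,p)^\top$, with indices $0,\dots,n$. A *quadratic* is a polynomial $\psi$ of degree at most two. We identify it with the linear functional on symmetric matrices for which $\psi(Z(p))=\psi(p)$. In particular, the constant $1$ becomes $Z_{00}$. Likewise, an affine map $T$ acts linearly on matrices by $TZ(p)=Z(Tp)$.

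We write $\|\psi\|$ for the sum of the absolute coefficients. We call $\psi$ *$G$-sparse* if it contains $p_ip_j$ with $i\neq j$ only for edges $ij$.

**Definition 3.** A *conditional system* consists of homogeneous linear equations and inequalities in a symmetric matrix $Z$ and auxiliary variables. Each inequality may carry a condition: it is then imposed only if certain binaries take prescribed values. The size is the number of inequalities.

For fixed $\beta$, the feasible matrices form a cone $C_\beta$. The system *covers $p$ with $\beta$* if $Z(p)\in C_\beta$. A quadratic is *valid* if it is nonnegative on every $C_\beta$.

The *base system* is $0\le Z_{ij}\le Z_{00}$ for all $i,j$. It covers $[0,1]^n$, and $\psi+\|\psi\|$ is valid for every $\psi$.

**Lemma 2.** *Let $0<\varepsilon<1/4$. Suppose a conditional system of size $m\ge1$ with $q$ binaries covers each $p\in[0,1)^n$ with some $\beta$. Suppose $\psi+\varepsilon\|\psi\|$ is valid for every $G$-sparse $\psi$ that is nonnegative on $\mathbb R^n$. Then $U_G$ has an MIP relaxation with $q$ binaries and size $O(m\log^n(1/\varepsilon))$ whose dual bounds have error $O(\varepsilon)\|c\|_1$.*

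*Proof.* Put $\tau_0=\varepsilon$ and $\tau_{l+1}=\tau_l+\min\{\tau_l,1-\tau_l\}/(2n)$, until $\tau_l>1-\varepsilon$. Products of the intervals $[\tau_l,\tau_{l+1})$ give $O(\log^n(1/\varepsilon))$ boxes $B$ that cover $[\varepsilon,1-\varepsilon]^n$. The coordinatewise affine map $T_B$ from $[0,1)^n$ onto $B$ sends the ball $|p|^2\le n$ into $[0,1]^n$.

For each box take a copy of the system, with matrix $Z^B$. All copies share the binaries. Add
$$Z=\sum_BT_BZ^B,\quad Z_{00}=1,\quad \sum_{i\ge1}Z^B_{ii}\le nZ^B_{00},\quad |x_i-Z_{0i}|\le2\varepsilon,\quad |z_{ij}-Z_{ij}|\le2\varepsilon .$$
Every point of $U_G$ is feasible: write the nearest point to $x$ in $[\varepsilon,1-\varepsilon]^n$ as $T_Bp$, set $Z^B=Z(p)$, and set the other copies to zero. These solutions can be chosen bounded. Big-$M$ terms therefore turn the conditional inequalities into ordinary ones without cutting off $U_G$.

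Let $\psi$ be an objective with $\|c\|_1=1$, minus its minimum on the cube. Then $\psi\circ T_B$ is nonnegative on the ball. By the S-lemma [21],
$$\psi\circ T_B=\psi_B+\nu_B(n-|p|^2),\qquad \nu_B\ge0,\quad \psi_B\ge0\text{ on }\mathbb R^n.$$
Evaluating at $p=0$ gives $\nu_B=O(1)$. So $\psi_B$ is $G$-sparse with norm $O(1)$, and $\psi(T_BZ^B)\ge-O(\varepsilon)Z^B_{00}$. Now sum over $B$. ∎

The next lemma lets many parts of the domain share the same subsystems. It is the recursion step of Sections 4.2 and 4.3.

**Lemma 3.** *Fix finitely many sets $R\subseteq[0,1]^n$, called pieces, colours $c=1,\dots,N$, affine maps $T_{R,c}$ for some of the pairs $(R,c)$, and constants $\theta,\Gamma>0$. There is a polyhedral cone $\mathcal N$ of tuples $(Z,Z_1,\dots,Z_N)$ with the following properties. Terms with undefined $T_{R,c}$ are read as zero.*

1. *If $p\in R$, then $(Z(p),(T_{R,c}Z(p))_c)\in\mathcal N$.*
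2. *Let $\psi,\psi_1,\dots,\psi_N$ have norm at most $2\Gamma$. Suppose that, for each $R$, the residual $\psi-\sum_c\psi_c\circ T_{R,c}$ is either the zero polynomial or at least $\theta$ on $R$. Then $\psi(Z)\ge\sum_c\psi_c(Z_c)$ on $\mathcal N$.*

*Proof.* Cover each set $\{Z(p):p\in R\}$ by finitely many small boxes that meet it. Let $\mathcal N$ be generated by the tuples $(V,(T_{R,c}V)_c)$, where $V$ is a vertex of a box for $R$. This gives the first property.

The residuals have uniformly bounded norm. If the boxes are small enough, each residual is therefore nonnegative at all vertices belonging to its piece. This gives the second property. ∎

## 4 MIP Relaxations for Non-Convex Quadratic Programs

### 4.1 Vertex-Cover D-NMDT

We keep the product identity of D-NMDT, discretize only a vertex cover, and relax the residual terms jointly.

**Definition 4.** Let $C$ be a minimum vertex cover and $\varepsilon=2^{-2L-2}$. Put $\bar x_i=\sum_{l=1}^L2^{-l}\beta_{il}$ for $i\in C$, and $\bar x_i=0$ otherwise. Impose
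$$x_i=\bar x_i+\Delta_i,\qquad z_{ij}=\bar x_ix_j+\bar x_j\Delta_i+\Delta_{ij},$$
where products with binaries are modelled by McCormick envelopes. Require the vector of all $\Delta_i,\Delta_{ij}$ to lie in the convex hull of the following polytopes, indexed by $\theta\in\{0,2^{-L}\}^C$:
$$\begin{aligned}&\Delta_i=\theta_i,\quad \theta_i^2-\varepsilon\le\Delta_{ii}\le\theta_i^2,\quad \Delta_{ij}=\theta_i\Delta_j\ \ (ij\in E(G))&&\text{for }i\in C,\\ &(\Delta_i,\Delta_{ii})\in Q^L,\quad \Delta_{ii}\le\Delta_i&&\text{for }i\notin C.\end{aligned}$$

**Proposition 1.** *This is an $L$-accurate relaxation with $\operatorname{vc}(G)L$ binaries and size $O(L)$.*

*Proof.* Given $x$, choose digits with $\Delta_i\in[0,2^{-L}]$ for $i\in C$. Round these $\Delta_i$ independently to $\theta_i$, preserving their means. Take the exact products of the rounded residuals, and subtract $\operatorname{Var}\theta_i\le\varepsilon$ from the squares with $i\in C$. This random point lies in the polytope of $\theta$, and its mean has $\Delta_{ij}=\Delta_i\Delta_j$ throughout. So the formulation contains $U_G$.

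For accuracy it suffices to fix $\beta$ and $\theta$. Then $z_{ij}=x_ix_j$ on all edges. For $i\notin C$, choose independent random variables in $[0,1]$ with mean $x_i$ and second moment $\max\{z_{ii},x_i^2\}\le x_i$. Keep $x_i$ fixed for $i\in C$. The resulting moment vector lies in $\operatorname{conv}U_G$ and differs from $(x,z)$ by at most $\varepsilon$ in each entry. ∎

**Remark 1.** Selecting $\theta$ with $|C|$ further binaries preserves the convex hull, and hence the dual bounds in Definition 1. The size is then $O((n+|E(G)|)L)$ with an absolute constant.

### 4.2 Hashed Discretization

To realize a fractional solution of (1), we let the binaries store hash values of digits. A given objective can then be close to its minimum on only a few of the digit strings that remain possible.

Fix $\zeta\in(0,1)$ and an optimal $y$ in (1). Let $\mathcal M$ be the compact set of $n\times n$ matrices whose columns have lengths in $[1/2,1]$ and are orthogonal for distinct non-adjacent indices. Put $\psi_{M,w}(p)=|Mp-w|^2$. Let $\Gamma$ bound $\|\psi_{M,w}\|$ for $M\in\mathcal M$ and $|w|\le n+1$, and put $K=n+1+2\Gamma$.

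Cut the binary digits of $x_i\in[0,1)$ into blocks of length $b$. A hash function $h_{i,l}$ maps block $l$ to $\lceil y_ib\rceil$ bits. These bits form $\beta(x)$. Digits at positions $\le0$ are zero.

For $o\in\mathbb Z^n$, the *window* of $x$ at $o$ is the vector $\mathbf d\in\{0,\dots,2^s-1\}^n$ whose $i$th entry consists of the digits of $x_i$ at positions $o_i+1,\dots,o_i+s$. Let $\mathcal D(o,\beta)$ be the set of vectors that have zeros at positions $\le0$, and in which every complete block has the hash value prescribed by $\beta$.

**Lemma 4.** *For all large $b$ and all sufficiently large multiples $s$ of $b$, there are hash functions with the following property. For all $o$, $\beta$, $M\in\mathcal M$ and $w\in\mathbb R^n$, at most $2^{\zeta s}$ vectors $\mathbf d\in\mathcal D(o,\beta)$ satisfy $|M\mathbf d-w|\le K$.*

The proof is in Appendix A.

**Proposition 2.** *There are $L$-accurate relaxations with at most $(\kappa(G)+\zeta)L+O(1)$ binaries and size $O(2^{4\zeta L}L^{2n})$.*

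*Proof.* Take $b\ge n/\zeta$ and $s$ from Lemma 4. Put $Q=2^s$, $N_0=\lfloor2^{\zeta s}\rfloor$ and $D=\lceil L/s\rceil$. Hash the first $Ds$ digits of every variable. This gives the stated number of binaries.

A random map from $\{0,\dots,Q-1\}^n$ to $\{1,\dots,N_0^2\}$ is injective on a given $N_0$-set with probability more than $1/2$. So there is a list of $snN_0$ maps $\phi$ such that every set of size at most $N_0$ is mapped injectively by one of them. A colour is a pair consisting of such a map and a value. For large $s$ there are $N=snN_0^3\le2^{4\zeta s}$ colours.

*Construction.* Fix $e\in\{0,\dots,L\}^n$, and let $p^{(j)}$ be the fractional part of $(2^{js-e_i}x_i)_i$. We define systems $\Sigma_D,\dots,\Sigma_0$, starting with the base system $\Sigma_D$.

For $j<D$, put $o_i=js-e_i$. Apply Lemma 3 with $\theta=Q^{-2}$ to the pieces $(\mathbf d+[0,1)^n)/Q$, $\mathbf d\in\mathcal D(o,\beta)$. The piece of $\mathbf d$ has the map $p\mapsto Qp-\mathbf d$ for each colour $(\phi,\phi(\mathbf d))$. The list of pieces depends on only $O(s)$ binaries. For each assignment of these, impose the corresponding cone conditionally. Finally, require each $Z_c$ to satisfy a copy of $\Sigma_{j+1}$. This defines $\Sigma_j$.

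The cones come from a finite list independent of $L$, so $\Sigma_0$ has size $O(N^D)$. Since $\lfloor Qp^{(j)}\rfloor$ is the window of $x$ at $o$, induction shows that $\Sigma_j$ covers $p^{(j)}$ with $\beta(x)$.

*Validity.* Put $\varepsilon_j=\Gamma Q^{-2(D-j)}$. We claim that $\psi_{M,w}+\varepsilon_j$ is valid for $\Sigma_j$ whenever $M\in\mathcal M$ and $|w|\le n+1$. This holds for $j=D$. For $j<D$, fix $\beta$ and put $w_{\mathbf d}=Qw-M\mathbf d$. Then
$$\psi_{M,w}(p)+\varepsilon_j=Q^{-2}\big(\psi_{M,w_{\mathbf d}}(Qp-\mathbf d)+\varepsilon_{j+1}\big).\tag{2}$$
By Lemma 4, some $\phi$ is injective on $\{\mathbf d\in\mathcal D(o,\beta):|w_{\mathbf d}|\le K\}$. For each member with $|w_{\mathbf d}|\le n+1$, give the colour $c=(\phi,\phi(\mathbf d))$ the quadratic $\psi_c=Q^{-2}(\psi_{M,w_{\mathbf d}}+\varepsilon_{j+1})$. Put $\psi_c=0$ for all other colours. Each $\psi_c$ is valid for $\Sigma_{j+1}$ and at most $2\Gamma Q^{-2}$ on the cube. Consider the piece of $\mathbf d$.

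- If $|w_{\mathbf d}|\le n+1$, the residual is zero by (2).
- If $n+1<|w_{\mathbf d}|\le K$, nothing is subtracted, and the residual is at least $Q^{-2}$.
- If $|w_{\mathbf d}|>K$, at most one term is subtracted, and the residual is at least $Q^{-2}((K-n)^2-2\Gamma)\ge Q^{-2}$.

Lemma 3 proves the claim.

*All objectives.* Impose the base system on $Z$. For every $e$, impose $\Sigma_0$ on the image of $Z$ under $x\mapsto(2^{-e_i}x_i)_i$. Let $\psi$ be $G$-sparse and nonnegative on $\mathbb R^n$, with $\|\psi\|=1/2$. Completing the square gives
$$\psi(x)+4^{-L}|x|^2=|M'x-w|^2+\nu,\qquad \nu\ge0,\quad |w|\le1.$$
The columns of $M'$ have lengths in $[2^{-L},1]$ and are orthogonal on non-edges. Thus $M'=M\operatorname{diag}(2^{-e_i})$ for some $e$ and $M\in\mathcal M$. It follows that $\psi+O(4^{-L})$ is valid. Apply Lemma 2, with $L$ increased by a constant. ∎

### 4.3 Recursive Double Discretization

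Let $G=K_n$ with $n\ge3$. Put $k=n-1$ and $\Gamma=(2k+3)^2$, and write points as $p=(u,v)\in[0,1)^k\times[0,1)$. Call $(a,w)$ *admissible* if $a\in[0,1)^k$ and $|w|\le k+2$. We aim to make the squares of all functions
$$t_{a,w}(u,v)=\langle a,u\rangle+v-w$$
nearly valid. To do so, we discretize both the point $u$ and the coefficient $a$.

Fix $\alpha>\max\{0,(k-6)/2\}$, and put $h=2^{-s}$, $\gamma=2^{-\lceil\alpha s\rceil}$ and $\sigma=h^2\gamma$. The *digit* of $u$ is $\mathbf d=\lfloor u/(h\gamma)\rfloor\bmod 1/\gamma$. It will be stored in binaries.

For fixed $\mathbf d$, a *cell* is a triple $(U,A,j)$ with $U-h\gamma\mathbf d$ and $A$ in $h\mathbb Z^k\cap[0,1)^k$, and $j\in\mathbb Z$. Its local coordinates are
$$u'=\frac{u-U}{h\gamma},\quad v'=\frac{v+\langle A,u-U\rangle}{\sigma}-j,\quad a'=\frac{a-A}{h},\quad w'=\frac{w-\langle a,U\rangle}{\sigma}-j .$$
Expanding the product as in D-NMDT gives
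$$t_{a,w}(u,v)=\sigma\,t_{a',w'}(u',v').\tag{3}$$
The cell *contains* $p$ if $(u',v')\in[0,1)^n$. It *contains* $(a,w)$ if $(a',w')$ is admissible. We keep only cells that contain a point of $[0,1)^n$.

Cells tangent to a common paraboloid will share a subsystem. To control the resulting errors, we need the following estimate, proved in Appendix B.

**Lemma 5.** *For fixed $k$ and $C$, uniformly in $\xi\in\mathbb R^k$ and $R\ge2$, the number of $z\in\mathbb Z^k$ with $\big||z-\xi|^2-R^2\big|\le C$ is $O(R^{\max\{4,k-2\}}\log R)$.*

Given a colouring of the cells, call a colour a *collision* for $p$ and $(a,w)$ if they lie in two different cells of that colour.

**Lemma 6.** *For large $s$, the cells can be coloured with at most $C_nh^{-k-2}$ colours, where $C_n$ depends only on $n$, so that the following holds. Let $p$ have digit $\mathbf d$, let $(a,w)$ be admissible, and put $t=t_{a,w}(p)$.*

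1. *Each of $p$ and $(a,w)$ lies in at most one cell of each colour.*
2. *If some cell contains both, it is unique, and there are no collisions.*
3. *Otherwise $|t|\ge\sigma$, and there are at most $t^2/(4\Gamma\sigma^2)$ collisions.*

*Proof.* Constants in this proof depend only on $n$. For a large integer $K\ge4(2k+3)$, give $(U,A,j)$ the colour
$$\big(\chi,\ e,\ A/h\bmod K,\ j\bmod K\big),\qquad \chi=U+A,\quad e=\big\lfloor(j\sigma-|A|^2/2)/h^2\big\rfloor .$$
There are $O(h^{-k})$ values of $\chi$ and $O(h^{-2})$ values of $e$.

Given the colour, $p$ determines $U$, then $A$, then $j$. Similarly, $(a,w)$ determines $A$, then $U$, and confines $j$ to an interval of length $2k+4<K$. This proves the first assertion.

Exactly one cell $\omega$ contains $p$ and has $a'\in[0,1)^k$. If $\omega$ contains $(a,w)$, then (3) gives $|t|\le(2k+3)\sigma$. Otherwise $|w'|>k+2$, and (3) gives $|t|\ge\sigma$.

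Now consider a collision, with $p$ in $(U,A,j)$ and $(a,w)$ in $(\tilde U,\tilde A,\tilde j)$.

Suppose $A=\tilde A$. Then the first cell is $\omega$, so there is at most one such collision. Also $U=\tilde U$ and $|j-\tilde j|\ge K$. By (3), $|t|\ge3(2k+3)\sigma$, and hence $1\le t^2/(8\Gamma\sigma^2)$.

Suppose $A\ne\tilde A$. The two containments and the definition of $e$ give
$$v=eh^2+\tfrac12|\chi-u|^2+O(h^2),\qquad w=eh^2+\langle a,\chi\rangle-\tfrac12|a|^2+O(h^2).$$
Therefore
$$t=\tfrac12|\chi-u-a|^2+O(h^2),\tag{4}$$
with a constant independent of $K$. Here $\chi-u-a=A-\tilde A+O(h)$ and $|A-\tilde A|\ge Kh$. For large $K$ we obtain $t\ge K^2h^2/4>(2k+3)\sigma$. Both kinds of collision thus exclude a common cell, which proves the second assertion.

For fixed $p$, a collision of the second kind is determined by $A/h\in\mathbb Z^k$. By (4), Lemma 5 applies with $R^2=2t/h^2=O(h^{-2})$. The number of these collisions is
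$$O\big(t^2h^{-4}h^{-\max\{0,k-6\}}s\big)=\frac{t^2}{\sigma^2}\,O\big(\gamma^2h^{-\max\{0,k-6\}}s\big).$$
By the choice of $\alpha$, this is at most $t^2/(8\Gamma\sigma^2)$ for large $s$. ∎

**Proposition 3.** *Let $\zeta>0$. For large $L$ and every integer $q\ge0$, there is an $L$-accurate relaxation of $U_{K_n}$ with at most $q$ binaries and size $m$, where*
$$\log m\le\Big(\frac{k+2}{2+\alpha}+\zeta\Big)L+\max\Big\{0,\frac{k\alpha}{2+\alpha}L-q\Big\}.$$

*Proof.* We build systems $\Sigma_D$ with two properties. First, $\Sigma_D$ covers $(u,v)$ with a binary vector that depends only on $u$. Second, $t_{a,w}^2+\Gamma\sigma^{2D}$ is valid for all admissible $(a,w)$. The base system serves as $\Sigma_0$.

For $\Sigma_D$, store the digit of $u$ in $k\lceil\alpha s\rceil$ new binaries. For each digit, group the points with that digit into pieces according to the cells that contain them. If a piece lies in a cell of colour $c$, give it that cell's map $(u,v)\mapsto(u',v')$. Impose the cone of Lemma 3, with $\theta=\sigma^2/2$, conditionally on the digit.

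Require each $Z_c$ to satisfy a copy of $\Sigma_{D-1}$, with all copies sharing their binaries. This preserves covering, because $u'$ is the same in all cells that contain a given point, and depends only on $u$.

Given $(a,w)$, put $\psi_c=\sigma^2(t_{a',w'}^2+\Gamma\sigma^{2D-2})$ if a cell of colour $c$ contains $(a,w)$, and $\psi_c=0$ otherwise. Each $\psi_c$ is valid for $\Sigma_{D-1}$ and at most $2\Gamma\sigma^2$ on the cube. In case 2 of Lemma 6, the residual of $t_{a,w}^2+\Gamma\sigma^{2D}$ is zero by (3). In case 3 it is at least $t^2/2\ge\sigma^2/2$. Lemma 3 completes the induction.

Take $D=\lceil L/\log(1/\sigma)\rceil$. Impose the base system on $Z$. For $i=0,\dots,2L$, impose $\Sigma_D$ on the image of $Z$ under
$$(u,v)\mapsto(u,v_i),\qquad v_i=\frac{2^{-i}v+2k-2\sum_lu_l}{2k+2}\in[0,1).$$
These copies also share their binaries.

A nonnegative quadratic of norm 1 is a sum of $n+1$ squares $\ell^2$, where each $\ell$ is affine with coefficients in $[-1,1]$. Changing the sign of $\ell$ and perturbing it by at most $4^{-L}$, we may assume that its coefficient of $v$ is $\nu2^{-i}$ with $\nu\in(1/2,1]$ and $0\le i\le2L$. Then $\ell=\nu(2k+2)\,t_{a,w}(u,v_i)$ for an admissible $(a,w)$. The base system absorbs the perturbation. So the hypothesis of Lemma 2 holds with $\varepsilon=O(4^{-L})$.

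The system has $Dk\lceil\alpha s\rceil$ binaries and size $O(L(C_nh^{-k-2})^D)$. For large $s$ and then large $L$, the number of binaries and the logarithm of this size bound, divided by $L$, are arbitrarily close to $k\alpha/(2+\alpha)$ and $(k+2)/(2+\alpha)$.

To remove $j$ surplus binaries, write $Z$ as a sum of $2^j$ matrices, each satisfying a copy of the system with one assignment of those binaries. This preserves covering and validity. Finally apply Lemma 2, with $L$ increased by a constant. ∎

## 5 Theoretical Analysis

We now prove the matching lower bounds. Table 1 lists the relaxations in question.

| MIP relaxation | Graph | Binaries | Size |
|---|---|---|---|
| D-NMDT [4] | any | $nL$ | $O(L)$ |
| Vertex-cover D-NMDT | any | $\operatorname{vc}(G)L$ | $O(L)$ |
| Hashed discretization | any | $(\kappa(G)+o(1))L$ | $2^{o(L)}$ |
| Recursive double discretization | $K_n$, $n\ge7$ | $0$ | $2^{(n-3+o(1))L}$ |

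*Table 1. $L$-accurate relaxations for a fixed graph.*

**Theorem 1.** *For every graph $G$, an $L$-accurate relaxation with $q$ binaries and size $m$ satisfies*
$$q\ge\kappa(G)\big(L-2\log(m+1)-O(\log L)\big).$$
*Conversely, there are $L$-accurate relaxations of size $2^{o(L)}$ with $(\kappa(G)+o(1))L$ binaries. If $G$ is perfect, there is one of size $O(L)$ with $\kappa(G)L$ binaries.*

**Theorem 2.** *Let $n\ge3$ and $0<\lambda\le n-1$. Let $m(L)$ be the least size of an $L$-accurate relaxation of $U_{K_n}$ with at most $(n-1-\lambda)L$ binaries. Then*
$$\max\Big\{\lambda-2,\ \frac\lambda2\Big\}-o(1)\ \le\ \frac{\log m(L)}{L}\ \le\ \max\Big\{\lambda-2,\ \frac\lambda2+\frac\lambda{n-1}\Big\}+o(1).$$
*In particular, $m(L)=2^{(\lambda-2+o(1))L}$ if $n\ge7$ and $\lambda\ge4(n-1)/(n-3)$.*

We write $H$ for entropy and $I$ for mutual information. One argument of $I$ always takes finitely many values. We use the chain rule and its consequence
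$$I(\Pi;A\mid B)\le I(\Pi;A\mid B,C)\quad\text{if $A$ is independent of $(B,C)$.}\tag{5}$$

### 5.1 From a Relaxation to a Random Constraint

Fix an $L$-accurate relaxation, with $L$ large. For $x\in[0,1)^n$, let $\beta(x)$ be the lexicographically first binary vector for which the point of $U_G$ above $x$ is feasible. Choose the auxiliary variables of least norm, and let $s_1(x),\dots,s_m(x)$ be the slacks. Put $s_0=1$. These functions are bounded and measurable.

Fix $S$ with $r=\operatorname{od}(S)$ and $k=|S|-r\ge1$. By minimality, the vectors in Definition 2 span $\mathbb R^r$. Renumber so that $S=\{1,\dots,k+r\}$ and $M=(\mu_{k+1},\dots,\mu_{k+r})$ is invertible. Put $c_j=M^{-1}\mu_j$ for $j\le k$. Choose $R>8\sum_j\|c_j\|_\infty$, and let $\mathbb T=(\mathbb R/R\mathbb Z)^r$.

Write $u=(x_1,\dots,x_k)$ and $v=R(x_{k+1},\dots,x_{k+r})$. For $X=(u,v)$ and $Y=(a,w)$ in $[0,1)^k\times\mathbb T$, define
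$$t(X,Y)=\sum_{j=1}^ka_ju_jc_j+v-w\in\mathbb T .$$
For $\iota\in\{0,1\}^r$, let $w_\iota$ be the representative of $w$ in $\iota R/2+[-R/4,3R/4)^r$. Consider the quadratic
$$\psi_{\iota,Y}(x)=\Big|M\Big(\sum_ja_ju_jc_j+v-w_\iota\Big)\Big|^2 .$$
It is $G$-sparse, because each $x_i$ multiplies a multiple of $\mu_i$ inside the norm. Its coefficients are bounded. Hence, for $\delta=C2^{-L}$ with a suitable constant $C$, the linearization of $\psi_{\iota,Y}+\delta^2$ is nonnegative on the relaxation.

Put $\rho=\delta\sqrt L\le1$. Apply Farkas' lemma for each feasible value of $\beta$, taking multipliers of least norm. This gives bounded measurable functions $g_{\beta,\iota,i}\ge0$ with
$$\sum_{i=0}^ms_i(x)\,g_{\beta(x),\iota,i}(Y)=\frac{\psi_{\iota,Y}(x)+\delta^2}{\rho^2+\delta^2}.\tag{6}$$
Set $\iota(x)=\lfloor2v/R\rfloor$. If $t(X,Y)=\tau c_j$ with $\tau\in\{0,\rho\}$, the choice of $R$ ensures that this equation also holds in $\mathbb R^r$, with $w_{\iota(x)}$ in place of $w$. Then $\psi_{\iota(x),Y}(x)=\tau^2$.

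Let $x$ be uniform. For a label $\pi=(\beta,\iota,i)$, put
$$f_\pi(X)=\mathbb E\big[s_i(x)\,\mathbf 1\{\beta(x)=\beta,\ \iota(x)=\iota\}\mid X\big].$$
By (6),
$$\sum_\pi f_\pi(X)g_\pi(Y)\ \begin{cases}=1&\text{if }t(X,Y)=\rho c_j,\\ \le1/L&\text{if }t(X,Y)=0.\end{cases}\tag{7}$$

In *experiment $j$*, draw $x$ and $a$ independently and uniformly, and define $w$ by $t(X,Y)=\rho c_j$. Then draw $\Pi=(\beta(x),\iota(x),i)$, using the terms of (6) as the probabilities of $i$. In this experiment $u,a,w$ are independent and uniform, and
$$\Pr(\Pi=\pi\mid X,Y)=f_\pi(X)g_\pi(Y).$$

### 5.2 The Information Needed for One Product

We show that $\Pi$ reveals about $L$ bits for each product $a_ju_j$. First let $k=1$ and $c=c_1$. For functions on $[0,1)\times\mathbb T$, with the uniform probability measure, put
$$B_\tau(f,g)=\mathbb E_{u,a,v}\,f(u,v)\,g\big(a,v+(au-\tau)c\big).$$

**Lemma 7.** *We have $|B_\rho(f,g)-B_0(f,g)|\le4\sqrt\rho\,\|f\|_2\|g\|_2$.*

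*Proof.* Expand $f$ and $g$ in Fourier series on $\mathbb T$. The frequency $\theta$, with $\nu=\langle\theta,c\rangle$, contributes
$$(e^{-2\pi\mathrm i\nu\rho}-1)\int_0^1\!\!\int_0^1\hat f(u,-\theta)\,\hat g(a,\theta)\,e^{2\pi\mathrm i\nu au}\,du\,da .$$
This vanishes if $\nu=0$. Otherwise, Plancherel's theorem on $\mathbb R$ bounds the integral by $|\nu|^{-1/2}\|\hat f(\cdot,-\theta)\|_2\|\hat g(\cdot,\theta)\|_2$. The prefactor has modulus at most $\min\{2,2\pi|\nu|\rho\}\le4\sqrt{|\nu|\rho}$. Sum over $\theta$, using Cauchy–Schwarz and Parseval. ∎

**Lemma 8.** *Let $k=1$. For any finite family of bounded measurable $f_\pi,g_\pi\ge0$ satisfying (7), with $X,Y,\Pi$ distributed as above,*
$$J:=I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\ \ge\ \Lambda:=(1-1/L)\log(1/\rho)-83 .$$

*Proof.* Put $\bar g_\pi(X)=\mathbb E[g_\pi(Y)\mid X]$ and $\bar f_\pi(Y)=\mathbb E[f_\pi(X)\mid Y]$. Then $\Pr(\pi\mid X)=f_\pi\bar g_\pi$ and $\Pr(\pi\mid Y)=\bar f_\pi g_\pi$. Hence
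$$J=\mathbb E\,\Xi,\qquad \Xi=\log\frac{f_\Pi(X)}{\bar g_\Pi(X)}+\log\frac{g_\Pi(Y)}{\bar f_\Pi(Y)}.\tag{8}$$
For $l\in\mathbb Z$, let $f_{\pi,l}$ equal $f_\pi$ where $2^{l-1}<f_\pi/\bar g_\pi\le2^l$, and zero elsewhere. Define $g_{\pi,l}$ in the same way from $g_\pi/\bar f_\pi$. Since $2^{-l}f_{\pi,l}^2\le f_{\pi,l}\bar g_\pi$, we have $\sum_{\pi,l}2^{-l}\|f_{\pi,l}\|_2^2\le1$, and likewise for $g$. Cauchy–Schwarz gives, for every integer $b$,
$$\sum_\pi\sum_{l+l'=b}\|f_{\pi,l}\|_2\|g_{\pi,l'}\|_2\le2^{b/2}.$$
By (7), the numbers $B_0(f_{\pi,l},g_{\pi,l'})$ sum to at most $1/L$. Lemma 7 now yields
$$\Pr(\Xi\le\xi)\le\sum_\pi\sum_{l+l'<\xi+2}B_\rho(f_{\pi,l},g_{\pi,l'})\le\frac1L+28\sqrt{\rho\,2^\xi}.$$
Integrating over $0\le\xi\le\log(1/\rho)$ gives $\mathbb E\,\Xi^+\ge(1-1/L)\log(1/\rho)-81$.

Finally, $\Xi$ is also the sum of the two log-likelihood ratios $\log(f_\Pi/\bar f_\Pi)$ and $\log(g_\Pi/\bar g_\Pi)$. The negative part of each has expectation at most $\max_{z>0}z\log(1/z)<1$. ∎

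Note that $\Lambda=L-O(\log L)$.

**Lemma 9.** *For any $k$, experiment $j$ satisfies*
$$I(\Pi;u_j\mid Y,u_{<j})+I(\Pi;a_j\mid X,a_{>j})\ge\Lambda .$$

*Proof.* Put $W=(u_{<j},a_{>j})$ and
$$X'=\Big(u_j,\ v+\sum_{l>j}a_lu_lc_l\Big),\qquad Y'=\Big(a_j,\ w-\sum_{l<j}a_lu_lc_l\Big).$$
Then $t(X,Y)$ is the one-product expression $t(X',Y')$ with $c=c_j$. Since $v$ is uniform, the four variables $W$, $(X',Y')$, $u_{>j}$ and $a_{<j}$ are independent.

Fix $W$. Now $X$ is a function of $(X',u_{>j})$, and $Y$ is a function of $(Y',a_{<j})$. Average $f_\pi$ over $u_{>j}$ and $g_\pi$ over $a_{<j}$. The averaged functions satisfy (7), and their products give the law of $\Pi$ conditional on $(W,X',Y')$. By Lemma 8,
$$I(\Pi;u_j\mid Y',W)+I(\Pi;a_j\mid X',W)\ge\Lambda .$$
Use (5) to add $a_{<j}$ to the first condition and $u_{>j}$ to the second. ∎

### 5.3 Proofs of the Main Results

The pair $(\beta,\iota)$ is independent of $Y$ given $X$. Therefore
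$$I(\Pi;Y\mid X)\le\log(m+1),\qquad I(\beta;X\mid Y)\le I(\beta;X).\tag{9}$$
So the binaries contribute to only one of the two terms in Lemma 9.

*Proof of Theorem 1.* By (9) and the chain rule, the second term in Lemma 9 is at most $\log(m+1)$. The first is at most $I(\beta;u_j\mid Y,u_{<j})+n+\log(m+1)$. Thus
$$I(\beta;u_j\mid Y,u_{<j})\ge\Lambda':=\Lambda-n-2\log(m+1).$$
The left side is the same in all $k$ experiments, because changing the experiment only translates $w$ by a constant. Summing over $j$ and using (9), we obtain
$$I(\beta;x_S)\ge(|S|-\operatorname{od}(S))\Lambda' .$$
The constant in $\delta$, and hence $\Lambda'$, can be chosen the same for all $S$.

Return to the original numbering, and put $q_i=I(\beta;x_i\mid x_{<i})$. The chain rule and (5) give
$$\sum_{i=1}^nq_i\le q,\qquad \sum_{i\in S}q_i\ge I(\beta;x_S).$$
If $\Lambda'>0$, then $(q_i/\Lambda')_i$ is feasible in (1), so $q\ge\kappa(G)\Lambda'$. If $\Lambda'\le0$, this inequality is trivial.

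For the converse, apply Proposition 2 with $\zeta$ tending to zero slowly. The statement on perfect graphs follows from Proposition 1 and Lemma 1. ∎

*Proof of Theorem 2.* Take $S=\{1,\dots,n\}$, $r=1$, $k=n-1$ and all $\mu_i=1$. The $k$ experiments then coincide, and summing Lemma 9 gives $J\ge k\Lambda$. Also $H(\Pi)\le q+1+\log(m+1)$. By (9),
$$q+2\log(m+1)\ge(n-1)L-O(\log L).\tag{10}$$

We next bound $J$ in another way. Formula (8) holds for every $k$, and $f_\Pi(X)g_\Pi(Y)\le1$. Let $p_\pi=\Pr(\Pi=\pi)$. Given $\Pi=\pi$, the density of $X$ is $f_\pi\bar g_\pi/p_\pi$, so
$$\mathbb E[1/\bar g_\pi(X)\mid\Pi=\pi]\le\|f_\pi\|_1/p_\pi .$$
The same holds with $f$ and $g$ exchanged. Jensen's inequality gives
$$J\le\sum_\pi p_\pi\log\frac{\|f_\pi\|_1\|g_\pi\|_1}{p_\pi^2}\le H(\Pi)+\log\sum_\pi\|f_\pi\|_1\|g_\pi\|_1 .$$
The last sum is the average of (6) over independent uniform $x$ and $Y$, with $\iota=\iota(x)$. It is therefore $O(4^L)$, and
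$$q+\log(m+1)\ge(n-3)L-O(\log L).\tag{11}$$
Inequalities (10) and (11) prove the lower bound.

For the upper bound, note that $2k/(2+\alpha)$ ranges over $(0,\lambda_0)$, where $\lambda_0=k$ for $k\le6$ and $\lambda_0=4k/(k-2)$ for $k\ge6$. If $\lambda<\lambda_0$, choose $\alpha$ with $2k/(2+\alpha)=\lambda$. Proposition 3 gives the exponent $\lambda/2+\lambda/k$.

If $\lambda\ge\lambda_0$, let $\alpha$ approach its lower limit. This gives the exponent $\lambda_0/2+\lambda_0/k+\lambda-\lambda_0$. For $k\ge6$ it equals $\lambda-2$. For $k<6$ we must have $\lambda=\lambda_0$, and it equals $\lambda/2+\lambda/k$. ∎

**Corollary 1.** *Fix $d\ge8$. Consider polytopes of symmetric $d\times d$ matrices of trace one that contain all positive semidefinite matrices of trace one, and on which $Z+\varepsilon I\succeq0$. The least size of an extended formulation of such a polytope is $\varepsilon^{-(d-4)/2+o(1)}$ as $\varepsilon\to0$.*

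*Proof.* Put $n=d-1$. By Theorem 2 with $\lambda=n-1$, the least size of an $L$-accurate relaxation without binaries is $2^{(d-4+o(1))L}$.

Given a polytope as in the statement, intersect its conic hull with the base system. The result satisfies the hypothesis of Lemma 2 with $d\varepsilon$ in place of $\varepsilon$. This proves the lower bound.

Conversely, an $L$-accurate relaxation without binaries projects onto a polytope of matrices with $Z_{00}=1$. By separation, each of them is entrywise within $2^{-2L-2}$ of $\operatorname{conv}\{Z(p):p\in[0,1]^n\}$. So its conic hull satisfies $Z+O(4^{-L})\operatorname{tr}(Z)I\succeq0$.

Up to scaling and a signed permutation, every nonzero vector has the form $(1,p)$ with $p\in[0,1]^n$. Sum the images of the cone under all signed permutations, and intersect with $\operatorname{tr}Z=1$. Taking $L=\frac12\log(1/\varepsilon)+O(1)$ proves the upper bound. ∎

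## 6 Conclusion

We determined, for every sparsity graph, the number of binaries per level of accuracy that a relaxation of subexponential size needs for tight dual bounds. On perfect graphs, which include the dense, bipartite and chordal patterns, a variant of D-NMDT on a vertex cover attains this rate. On other graphs, hashing digits can do strictly better.

The relaxations remain valid when further constraints are added, but their accuracy guarantee concerns box-constrained problems. The constructions in Sections 4.2 and 4.3 have large constants, and we make no computational claim for them.

Three questions remain open. Outside the range where they coincide, the exponents in Theorem 2 differ by a factor of at most $1+2/(n-1)$. We do not know whether size polynomial in $L$ suffices to attain $\kappa(G)$ for every graph. Finally, our lower bounds do not cover unbounded general integer variables.

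## Appendix A. Proof of Lemma 4

Constants here depend only on $G$. For $M\in\mathcal M$, the columns indexed by $S$ have rank at least $\operatorname{od}(S)$. By compactness, some $\operatorname{od}(S)$ of them have least singular value bounded below by a positive constant. Fixing the other coordinates therefore shows that, for every $l$ and $w$,
$$\#\big\{e\in\{0,\dots,2^l-1\}^S:\ |M_Se-w|\le K+n+1\big\}\le C\,2^{l(|S|-\operatorname{od}(S))}\le C\prod_{i\in S}2^{ly_i}.\tag{12}$$

Fix $o,\beta,M,w$. Let $\mathcal W$ be the set of windows $\mathbf d$ at $o$ with $|M\mathbf d-w|\le K+1$. In each coordinate, a window consists of forced zeros, at most $s/b$ complete blocks, and fewer than $2b$ remaining digits.

Prescribe the remaining digits and some of the complete blocks, and call the other blocks *free*. The $s$ digit positions split into at most $3ns/b$ intervals, on each of which the set of coordinates with free digits is constant. Choose the digits interval by interval, starting with the most significant. If $l$ positions follow the current interval, then
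$$\big|M\lfloor2^{-l}\mathbf d\rfloor-2^{-l}w\big|\le K+n+1,$$
so (12) bounds the number of choices. Hence at most
$$C^{3ns/b}\prod_{\text{free blocks}}2^{by_i}\tag{13}$$
members of $\mathcal W$ fit the prescription, where $i$ is the coordinate of the block.

Choose the functions $h_{i,1},\dots,h_{i,s}$, for all $i$, independently and uniformly at random, and repeat them periodically in the block index. The complete blocks in one window then have independent hash functions. Let $F=|\mathcal W\cap\mathcal D(o,\beta)|$.

To estimate $\mathbb E F^r$, choose $\mathbf d^1,\dots,\mathbf d^r\in\mathcal W$ in turn. Classify the next vector by its remaining digits and, for each complete block, by naming an earlier vector with the same block or declaring the block new. There are at most $2^{2bn}r^{ns/b}$ classes. Each new block has the prescribed hash value with probability at most $2^{-by_i}$, independently of the other new blocks and the earlier events. This cancels the product in (13), so
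$$\mathbb E F^r\le A^r,\qquad A=2^{2bn}(rC^3)^{ns/b}.$$
For fixed $r$, we have $A\le2^{\zeta s/2}$ once $b$ and then $s$ are large. Markov's inequality gives $\Pr(F>2^{\zeta s})\le2^{-\zeta sr/2}$.

It remains to count the cases. By periodicity, $o$ has at most $(sb+s+1)^n$ relevant values. Only $O(s)$ bits of $\beta$ matter. We may assume $|w|\le n2^s+K$, since otherwise no vector qualifies. A net of $2^{O(s)}$ pairs in $\mathcal M\times\mathbb R^n$ then approximates each $(M,w)$ so that $|M\mathbf d-w|$ changes by at most 1 for all $\mathbf d$. Altogether there are at most $2^{C's}$ cases, with $C'$ independent of $b$ and $r$. Choose $r>2C'/\zeta$ and take a union bound. ∎

## Appendix B. Proof of Lemma 5

For $k\le3$, the trivial bound $O(R^k)$ suffices. For $k\ge4$, fix $k-4$ coordinates, in $O(R^{k-4})$ ways, and split the other four into two pairs. For each pair, group its values by the integer part of the squared distance to the corresponding part of $\xi$. The two group indices must sum to one of $O(1)$ integers.

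By Cauchy–Schwarz, it is therefore enough to prove the following for $\xi\in\mathbb R^2$: there are $O(R^2\log R)$ pairs $z,z'\in\mathbb Z^2$ within distance $O(R)$ of $\xi$ such that
$$\big||z-\xi|^2-|z'-\xi|^2\big|<1 .$$

The pairs with $z=z'$ contribute $O(R^2)$. Otherwise write $z-z'=\nu e$, with $e$ primitive and $\nu\ge1$. The condition leaves $O(1)$ values for the integer $\langle e,z'\rangle$. Each value defines a line containing $O(R/|e|)$ relevant lattice points. The total is at most
$$\sum_{\nu\le O(R)}\ \sum_{0<|e|\le O(R/\nu)}O\Big(\frac R{|e|}\Big)=\sum_{\nu\le O(R)}O\Big(\frac{R^2}\nu\Big)=O(R^2\log R).\qquad∎$$
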